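# Nearly Tight Dimension-Free Bounds for Black-Box Quantum Automated Learning at Constant Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum automated learning (QAL) trains a quantum state with one example at a time. Suppose there are $N\ge2$ examples, and the initial state has weight at least a constant $a\le1/2$ on losses at most $E$. For $w\le E\le1/16$, we show that reaching mean loss $E+w$ takes $\widetilde\Theta(\min\{\sqrt{NE}/w,\;E/w^2\})$ filter calls. The lower bound covers every black-box quantum algorithm that selects examples classically, has dimension-independent cost, and uses $\mathrm{poly}(1/w)$ state preparations. It allows adaptivity, arbitrary gates, and free reuse of the current example on many registers. The proof reduces any such algorithm to a single post-selected training trajectory. It also shows that dimension-independent low-energy state preparation from a block encoding needs $\widetilde\Omega(1/w)$ sequential rounds at polynomial width. The matching protocol is post-selection-free.

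## 1 Introduction

QAL stores a model in a quantum state $\rho$ and represents each training example by a loss projector $H_i$ [1]. Training lowers $\operatorname{Tr}(\bar H\rho)$, where $\bar H=N^{-1}\sum_iH_i$. Each update uses one classically selected example, so the data need not be accessible in superposition.

Wang and Liu removed post-selection by amplifying a predeclared training path [2]. They start from a state with weight on losses at most $E$ and certify loss $E+w$. At constant weight and $E=O(w)$, their sufficient path length is $O(w^{-4})$. We ask how far this cost can fall if the learning rule, the circuit, and the number of model copies may all change.

We show that the answer, up to logarithms, is

$$
Q_\star=\min\left\{\frac{\sqrt{NE}}{w},\ \frac{E}{w^2}\right\}. \tag{1}
$$

This holds for $N\ge2$, $w\le E\le1/16$, and constant initial weight at most $1/2$. It concerns black-box algorithms with classically selected examples, dimension-independent cost, and polynomially many state preparations.

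The main result is the lower bound. For constant $E$ and $N=1/w$, it is $w^{-3/2}$ up to logarithms. Superposed access to the examples needs only $\widetilde O(w^{-1})$ calls [3]. A classical algorithm that stores the state vector needs only $\widetilde O(w^{-5/4})$ products $H_iv$ [4]. No argument that applies to either of those models can therefore prove Eq. (1).

Our argument uses the unnormalized loss margin that Wang and Liu introduced as a sufficient certificate. We show that an inverse-polynomial margin is also necessary: every successful algorithm yields one post-selected trajectory with such a margin. We then construct training sets on which every short trajectory has a much smaller margin.

Earlier ground-state lower bounds count total coherent queries [3,5,6]. Zlokapa, Allen, and Harrow study classically selected terms, with long-time lower bounds for simulating time-dependent Hamiltonians [7]. Hidden chains give lower bounds for classical finite sums [8] and parallel simulation [9]. Our reduction adapts the purified-oracle viewpoint [10,11] and a phase-averaging trick [12]. The margin bound uses the polynomial method [13] with a known signed measure on the squares [14].

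On the algorithmic side, the factor $\sqrt E/w$ is familiar from spectral amplification [15], and $w^{-2}$ from randomized simulation [16]. Our protocol uses transducers [17] for Cayley transforms, as in [18], and amplifies before filtering, as in [6]. Its catalyst plays the role of a classical control variate [19] and stores dyadic partial sums [20].

## 2 QAL model and execution protocols

An *instance* consists of projectors $H_1,\dots,H_N$ and a unit vector $\psi$ satisfying the anchor condition

$$
\|P_{\bar H\le E}\,\psi\|^2\ge a. \tag{2}
$$

In the notation of [2], $E=\widetilde g+w$. Throughout the main text, $N\ge2$ and $0<w\le E\le1/16$. Tildes hide powers of $\log(1/(aw))$.

A *call* applies a controlled reflection $I-2H_i$. The index $i$ is classical and may depend on earlier measurement outcomes. One call copies the eigenvalue of $H_i$ to an ancilla, and a second erases it. Thus each filter dilation of [2] costs two calls. Conversely, two uses of the dilation with learning rate one implement a call.

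A *preparation* is a controlled use of a black-box unitary $U$ with $U|0\rangle=\psi$, or of its inverse. A *visit* is a maximal run of calls with the same index, whatever gates or preparations separate them.

**Definition 1 (Learner).** A learner specifies a quantum algorithm for every model dimension. It accesses the instance through calls and preparations, and may use arbitrary gates, measurements, and memory. On every instance, its output $\rho$, averaged over all randomness, satisfies $\operatorname{Tr}(\bar H\rho)\le E+w$. The numbers of calls and preparations on every run are bounded independently of the dimension.

**Definition 2 (Trajectory).** A trajectory has one model register, which starts in $\psi$ and is touched only by calls. It may perform arbitrary operations on ancillas, and it ends by accepting or rejecting. If $R$ is the subnormalized accepted model, its survival and margin are

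$$
Z=\operatorname{Tr}R,\qquad \mathcal M(\tau)=\operatorname{Tr}[(\tau I-\bar H)R].
$$

The post-selected paths of [1,2] are trajectories. The definition also allows adaptive schedules and ancilla operations designed with full knowledge of the instance.

## 3 Learning limits and coherent execution

### 3.1 From a learner to one trajectory

A learner can prepare many models and let them interact. The first theorem replaces all of this by post-selection on one model.

**Theorem 3 (Single-trajectory reduction).** Suppose a learner makes at most $Q$ visits and $M\ge1$ preparations. Then every instance admits a trajectory with at most $2Q$ calls and

$$
\mathcal M(E+4w)\ge c\,w^2/M^2,
$$

where $c>0$ is an absolute constant.

The proof, in Appendix A, hides the instance in a random subspace of a much larger space. In the limit, the learner's gates can only choose which copy receives a call and which copy is returned.

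### 3.2 Learning quality on a short trajectory

**Theorem 4 (Margin bound).** For every $0<m\le1$, there is an instance with $a=1/2$ on which every trajectory with $\mathcal M(E+4w)\ge m$ makes at least

$$
Q_\star\big/\big[C\log(1/(wm))\big]^{22}
$$

calls, where $C$ is an absolute constant.

Appendix B constructs training sets indexed by an angle. Up to logarithms, their minimum loss changes at rate $\sqrt{E/N}$, while survival is close to a trigonometric polynomial of degree $Q/N$. A useful trajectory must separate nearby angles, which forces this degree to be large.

### 3.3 The bound for all learners

Combining Theorems 3 and 4 gives the main result.

**Theorem 5 (Filter-call lower bound).** Let $a\le1/2$. Every learner with at most $M\ge1$ preparations needs

$$
\Omega\big(Q_\star/\log^{22}(M/w)\big)
$$

visits, and hence at least that many calls.

Because it counts visits, the theorem also limits parallel algorithms.

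**Corollary 6 (Sequential rounds).** Fix $E=1/16$ and $a=1/2$. Suppose an algorithm reaches loss $E+w$ from any block encoding of any $0\le\bar H\le I$ and any preparation unitary satisfying Eq. (2). If it uses $\mathrm{poly}(1/w)$ preparations and $\mathrm{poly}(1/w)$ parallel queries per round, with all bounds independent of dimension, then it needs $\widetilde\Omega(1/w)$ rounds.

To see this, take $N=2$. The identity $\bar H=\frac12I-\frac14(I-2H_1)-\frac14(I-2H_2)$ gives a block encoding by a linear combination of unitaries. One round of parallel queries then costs two visits.

### 3.4 A matching protocol

**Theorem 7 (Post-selection-free upper bound).** For every $0<a\le1$, there is a learner with

$$
\widetilde O\left(\min\left\{\frac{\sqrt{NE/a}}{w},\ \frac{E}{aw^2}\right\}\right)
$$

calls and $\widetilde O(a^{-1/2})$ preparations. It uses one model register, polylogarithmically many ancilla qubits, and a random schedule drawn before execution.

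The proof is in Appendix C. For constant $a\le1/2$, this matches Theorem 5 up to logarithms.

## 4 Resource analysis

For $E=\Theta(w)$ and constant overlap, the optimal cost is $\widetilde\Theta(\min\{\sqrt{N/w},1/w\})$. The width exponent four in [2] thus falls to one uniformly in $N$, and to one half for fixed $N$. Our guarantee concerns the mean output loss, whereas [2] also certifies individual paths.

For constant $E$ and $a$, the costs compare as follows, with logarithms omitted.

| Access and method | Cost | At $N=1/w$ |
|---|---|---|
| Classical index, block encoding built term by term [3] | $N/w$ | $w^{-2}$ |
| Classical index, optimal (Theorems 5 and 7) | $\min\{\sqrt N/w,w^{-2}\}$ | $w^{-3/2}$ |
| Classical matrix–vector products [4] | $N+N^{3/4}/\sqrt w$ | $w^{-5/4}$ |
| Superposed index [3] | $1/w$ | $w^{-1}$ |

The classical row counts operations on full state vectors, so it implies no advantage in running time.

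The hard instances have very large dimension. The lower bound does not exclude savings from small dimension or from circuit descriptions of the data. We also do not determine the optimal dependence on a vanishing overlap $a$, and the logarithmic exponent is not optimized.

## 5 Conclusion

For dimension-independent black-box learning with classically selected examples, polynomially many model copies give no more power than inverse-polynomial post-selection on one copy. At constant overlap, the loss margin then determines the filter cost up to logarithms. A predeclared, post-selection-free protocol attains that cost.

## Appendix A: Reduction to a Single Trajectory

Auxiliary symbols are local to each appendix. Fix an instance on $\mathbb C^d$, and put $A_i=I-H_i$ and $\bar A=I-\bar H$.

### A.1 Replacing preparations by copies

For an isometry $V:\mathbb C^d\to\mathbb C^D$, define an instance on $\mathbb C|0\rangle\oplus\mathbb C^D$ by

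$$
H_i^V=I-VA_iV^\dagger,\qquad U^V=I-2|\chi\rangle\langle\chi|,\qquad \chi=\frac{|0\rangle-V\psi}{\sqrt2}.
$$

Then $U^V|0\rangle=V\psi$, and Eq. (2) holds.

Density-matrix exponentiation implements a controlled reflection about $\chi$ to diamond error $\epsilon$ from $O(1/\epsilon)$ copies of $\chi$ [21]. With $\epsilon=w/M$, we replace all preparations by $B=O(M^2/w)$ copies. The loss remains at most $E+2w$.

Choose $V$ Haar-randomly. The projectors $H_i^V$ are unchanged by $V\mapsto e^{i\alpha}V$. Averaging over $\alpha$ dephases $\chi^{\otimes B}$ in the number $j$ of registers orthogonal to $|0\rangle$.

The component with a given $j$ is the uniform superposition of all placements of $j$ copies of $V\psi$. An isometry independent of $V$ produces it from $(V\psi)^{\otimes j}$. We therefore obtain an algorithm with input $(V\psi)^{\otimes B}$, no preparations, and

$$
\mathbb E_V\operatorname{Tr}(V\bar AV^\dagger\rho)\ge1-E-2w. \tag{3}
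$$

Represent its measurements by isometries that append outcomes to a transcript. Pad all runs to the same number of calls by repeating the last index with the control off. Using swaps, assume that all calls and the output use one register $S$.

Up to a sign on the control qubit, a call is

$$
I-2\sum_i C_i\otimes VA_iV^\dagger. \tag{4}
$$

Here $C_i$ projects onto the event that the control is on and the transcript selects $i$.

### A.2 The large-dimension limit

Below, $o(1)$ refers to $D\to\infty$ with $d$, $B$, and the number of calls fixed. All estimates are uniform over the learner's gates.

Let $G$ be a $D\times d$ matrix of independent centered complex Gaussians of variance $1/D$, and take $V=G(G^\dagger G)^{-1/2}$. Then $\|G-V\|\le\|G^\dagger G-I\|$, which tends to zero in every moment. The left side of Eq. (3) expands into boundedly many products of contractions and factors $V,V^\dagger$. Replacing $V$ by $G$ therefore changes it by $o(1)$.

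The Hermite expansion identifies the $L^2$ space of $G$ with a bosonic Fock space having modes $\mathsf a_{ye},\mathsf b_{ye}$, for $y\le D$ and $e\le d$. The constant function is the vacuum, and multiplication by $\sqrt D\,G_{ye}$ is $\mathsf a_{ye}^\dagger+\mathsf b_{ye}$. Thus $G=L+L'$, where

$$
L=\frac1{\sqrt D}\sum_{y,e}|y\rangle\langle e|\,\mathsf a_{ye}^\dagger,\qquad
L'=\frac1{\sqrt D}\sum_{y,e}|y\rangle\langle e|\,\mathsf b_{ye}.
$$

On states with at most $p$ particles, Cauchy–Schwarz gives $\|L'\|^2\le dp/D$. On the same states,

$$
L^\dagger L-I=\frac1D\sum_{y,e,e'}|e\rangle\langle e'|\,\mathsf a_{ye'}^\dagger\mathsf a_{ye}
$$

has norm at most $d^2p/D$. Only boundedly many particles occur, so replacing $G$ by $L$ costs another $o(1)$.

The input now creates exactly $B$ particles, and calls preserve their number. Regard the $B$-particle space as a subspace of $(\mathbb C^D\otimes\mathbb C^d)^{\otimes B}$. Each particle has a *name* in $\mathbb C^D$ and a *model* in $\mathbb C^d$.

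Every particle is created with model $\psi$. The initial vector is therefore $\Omega\otimes\psi^{\otimes B}$, where $\Omega$ lives on the names and the learner's registers. Since $\|\Omega\|=1+o(1)$, we may normalize it.

For any operator $A$ on $\mathbb C^d$,

$$
LAL^\dagger=\frac1D\sum_{y,y',e,e'}|y\rangle\langle y'|\,A_{ee'}\,\mathsf a_{ye}^\dagger\mathsf a_{y'e'}
=\sum_{t=1}^B\Phi_t\otimes A^{(t)}. \tag{5}
$$

Here $A^{(t)}$ acts on model $t$, and $\Phi_t$ projects $S$ and name $t$ onto $D^{-1/2}\sum_y|y,y\rangle$.

For $s\ne t$, we have $\|\Phi_s\Phi_t\|=1/D$. The summation map from $\bigoplus_t\operatorname{ran}\Phi_t$ is thus within $o(1)$ of its polar isometry. The images of the summands under that isometry define mutually orthogonal projectors $\Pi_t$ with $\|\Pi_t-\Phi_t\|=o(1)$. Replace each $\Phi_t$ by $\Pi_t$.

### A.3 Selecting one model

Equation (4) has become

$$
\prod_{t=1}^B\Big(I-2\sum_iC_i\otimes\Pi_t\otimes A_i^{(t)}\Big).
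$$

Up to an ancilla phase, factor $t$ is one controlled call on model $t$. Nothing else touches that model, and the index is still determined by the transcript.

For each $t$, treat all other registers as ancillas and accept on $\Pi_t$. This defines a trajectory, with accepted model $R_t$ and survival $Z_t$. Orthogonality gives $\sum_tZ_t\le1$. For large $D$, Eqs. (3) and (5) give $\sum_t\operatorname{Tr}(\bar AR_t)\ge1-E-3w$. Hence

$$
\sum_t\mathcal M_t(E+4w)=\sum_t\operatorname{Tr}(\bar AR_t)-(1-E-4w)\sum_tZ_t\ge w.
$$

Some trajectory therefore has margin at least $w/B$.

Finally, implement each visit to example $i$ by copying the eigenvalue of $H_i$ to an ancilla, acting on that bit during the visit, and erasing it afterwards. This uses two calls per visit and proves Theorem 3. ∎

## Appendix B: Training Sets with Slowly Varying Survival

Let $k$ be an integer larger than a suitable absolute constant. For $|j|\le k$, put $\nu_j=4^{-k}\binom{2k}{k+j}$. These weights sum to one, and $\nu_j\le\nu_0$ with $1/(2\sqrt k)\le\nu_0\le1/2$. The finite-difference identity gives

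$$
\sum_j(-1)^j\nu_j\,p(j^2)=0\qquad(\deg p<k). \tag{6}
$$

**Proposition 8.** Let $N\ge2$, $0<E\le1/8$, and $K=\max\{1,\lfloor N/k^7\rfloor\}$. There are training sets $H_i(\varphi)$, $\varphi\in\mathbb R$, on a common space, and an angle $\varphi_0$, with two properties.

1. The least eigenvalue $\lambda(\varphi)$ of $\bar H(\varphi)$ satisfies $\lambda(\varphi_0)=E$ and
$$
\lambda(\varphi_0+\vartheta)\ge E+k^{-4}\sqrt{E/N}\,\vartheta\qquad(0\le\vartheta\le1/4).
$$
2. Let $Q\ge1$ and $k\ge C_0\log(2NQ)$, with $C_0$ absolute. For any fixed trajectory with at most $Q$ calls and any fixed initial vector, $Z(\varphi)$ is uniformly within $2^{-k/2}$ of a real trigonometric polynomial of degree at most $4\lceil Q/K\rceil$.

Examples not specified below are zero projectors.

If $N<k^7$, use $\lfloor N/2\rfloor$ copies of each projector onto $\sin\varphi|0\rangle\pm\cos\varphi|1\rangle$. With $f=2\lfloor N/2\rfloor/N\ge2/3$, we have $\lambda=f\sin^2\varphi$ on $[0,\pi/4]$. The solution of $\lambda(\varphi_0)=E$ is below $0.45$, and $\lambda'\ge\sqrt E$ on $[\varphi_0,\pi/4]$. Each call has degree two, so both properties hold.

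Sections B.1–B.3 treat $N\ge k^7$.

### B.1 Two locally indistinguishable distributions

Call $NE\ge k^7$ the *large case* and $NE<k^7$ the *small case*. Set $m_0=\lfloor NE/2\rfloor$ in the large case and $m_0=0$ in the small case. Put

$$
n=\lfloor N/2\rfloor,\qquad \delta=\lceil k\sqrt{m_0}\rceil+k^4,\qquad m_*=m_0+20\delta k^2.
$$

These choices give

$$
k^2/21\le\delta^2/m_*\le2k^2,\qquad m_*\le n/2. \tag{7}
$$

For the last inequality, $m_*=20k^6$ in the small case. In the large case, $\delta\le2k\sqrt{NE}$ and $20\delta k^2\le40NE/\sqrt k$, so $m_*\le NE$ and $3\delta\le m_0$.

Let $p_j=(m_0+20\delta j^2)/n$. Let $\mathcal D_j$ be the law of $n$ independent Bernoulli$(p_j)$ bits, conditioned on their weight $|b|$ being within $\delta$ of $np_j$. By Bernstein's tail bound and Eq. (7), conditioning removes probability at most $2e^{-k^2/63}$. Define

$$
\mu_0=2\sum_{j\ \mathrm{even}}\nu_j\mathcal D_j,\qquad
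\mu_1=2\sum_{j\ \mathrm{odd}}\nu_j\mathcal D_j.
$$

These probability distributions have disjoint supports. Nevertheless, their marginals on any set $J$ of at most $K$ coordinates satisfy

$$
\|\mu_0|_J-\mu_1|_J\|_1\le4^{-k}. \tag{8}
$$

To prove this, first omit the conditioning. Put $p_*=m_*/n$, $\sigma^2=p_*(1-p_*)$, and $\chi_i=(b_i-p_*)/\sigma$. Relative to independent Bernoulli$(p_*)$ bits, class $j$ has density

$$
\prod_{i\in J}(1+t_j\chi_i),\qquad t_j=(p_j-p_*)/\sigma.
$$

Equation (7) gives $t_j^2\le1600k^6/n\le1/K$.

Since $t_j$ is affine in $j^2$, Eq. (6) cancels all monomials of degree below $k$ in the difference of the two mixtures. The monomials are orthonormal, so the squared $L^2$ norm of that difference is at most

$$
4\sum_{s\ge k}\binom Ks K^{-s}\le 8/k!.
$$

Restoring the conditioning bounds the left side of Eq. (8) by $\sqrt{8/k!}+8e^{-k^2/63}\le4^{-k}$.

### B.2 The projectors and their minimum loss

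The model space has a basis vector $|b\rangle$ for each string in the two supports. In the large case, add one string $z$ of weight $m_0-3\delta$. Define

$$
u_\varphi=\sum_b\left(\cos\varphi\sqrt{\mu_0(b)}+\sin\varphi\sqrt{\mu_1(b)}\right)|b\rangle,
\qquad c_\varphi=\alpha|z\rangle+\beta u_\varphi.
$$

Take $\alpha=\beta=2^{-1/2}$ in the large case, and $\alpha=0$, $\beta=1$ in the small case. The training set contains:

- the $n$ bit projectors $H_i|b\rangle=b_i|b\rangle$;
- copies of the *coupling* $|c_\varphi\rangle\langle c_\varphi|$, numbering $2\delta$ in the large case and $\delta$ in the small case;
- $m'\le NE$ identities, with $m'$ chosen below.

The total is at most $N$.

**Large case.** Let $W$ be diagonal with $W(b)=(|b|-m_0+3\delta)/\delta$. Then $W(z)=0$, and $2+20j^2\le W\le4+20j^2$ on class $j$. We have $N\lambda=m'+m_0-3\delta+\delta x$, where $x$ is the least eigenvalue of $W+2|c_\varphi\rangle\langle c_\varphi|$.

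Testing on $|z\rangle$ gives $x\le1$. The eigenvalue equation for a rank-one perturbation is

$$
\frac1x=1+\cos^2\!\varphi\;r_0(x)+\sin^2\!\varphi\;r_1(x),
\qquad r_s(x)=\mathbb E_{\mu_s}\frac1{W-x}.
$$

For $0\le x\le1$, both $r_s$ and $r_s'$ lie in $[0,1]$, so $x\ge1/2$. Keeping only class zero in $r_0$ gives

$$
r_0-r_1\ge2\nu_0\Big(\frac14-2\sum_{j\ge1,\ \mathrm{odd}}\frac1{20j^2}\Big)\ge\frac{\nu_0}4.
$$

Implicit differentiation on $[\pi/12,5\pi/12]$ yields

$$
\frac{dx}{d\varphi}\ge\frac{\sin(2\varphi)(r_0-r_1)}5\ge\frac{\nu_0}{40}.
$$

Hence $N\lambda'\ge\delta\nu_0/40\ge\sqrt{NE}$. In particular, $\delta x$ increases by at least one on $[\pi/12,\pi/4]$. Some $\varphi_0$ in that interval and some integer $m'\in[0,NE]$ therefore give $\lambda(\varphi_0)=E$. Property 1 follows.

**Small case.** Write $\varphi=\pi/2+\gamma$ and $p=\sin^2\gamma$. Class zero is the all-zero string, and every other string in the space has $|b|\ge19\delta$. Now $N\lambda=m'+\delta x$, where $x\le2\nu_0p\le1$ and

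$$
x\,[1+p\,r_0(x)+(1-p)\,r_1(x)]=2\nu_0p,
\qquad r_s(x)=\sum_{b\ne0}\frac{\mu_s(b)}{|b|/\delta-x}.
$$

Since $0\le r_s\le1/18$ and $0\le r_s'\le1/18^2$, differentiation gives $dx/dp\ge\nu_0$. For $0\le\gamma\le\pi/3$,

$$
\frac{d(\delta x)}{d\gamma}\ge\delta\nu_0\sqrt p\ge\sqrt{\delta x}.
$$

Moreover, $\delta x$ rises from zero to at least $\delta\nu_0/4\ge2$ on $[0,\pi/6]$.

Take $m'=\max\{0,\lfloor NE\rfloor-1\}$, and choose $\gamma_0\le\pi/6$ with $\delta x=NE-m'$. On $[\gamma_0,\pi/3]$, we obtain $N\lambda'\ge\sqrt{\min\{NE,1\}}\ge k^{-4}\sqrt{NE}$. This proves Property 1.

### B.3 Adaptive windows

Represent the trajectory by isometries with a transcript register. We show that any $K$ consecutive steps are close to an operator of degree two in $\varphi$.

First start from $c_\varphi\otimes\eta$, with $\eta$ any ancilla vector, and run at most $K$ steps. Consider vectors of the form

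$$
\alpha|z\rangle\otimes\eta'+\beta\sum_bu_\varphi(b)|b\rangle\otimes F(b). \tag{9}
$$

Initially $\eta'=F(b)=\eta$. Ancilla operations and bit calls update $(\eta',F)$ independently of $\varphi$. A coupling call, controlled by an ancilla projector $P$, subtracts

$$
2P\big(\alpha^2\eta'+\beta^2\,\mathbb E_{\rho_\varphi}F\big),
\qquad \rho_\varphi=\cos^2\!\varphi\,\mu_0+\sin^2\!\varphi\,\mu_1,
$$

from $\eta'$ and from each $F(b)$.

Define $(\eta',F)$ by always using $\rho=\rho_{\pi/4}$ in this update. Expression (9) then has degree one in $\varphi$ and is linear in $\eta$. It is exact at $\varphi=\pi/4$, so $\beta^2\mathbb E_\rho\|F\|^2\le\|\eta\|^2$.

For each transcript $\omega$, the component $F^\omega$ depends only on the set $J_\omega$ of bits called during these steps. On that set, Eq. (8) gives

$$
\sum_{b_{J_\omega}}\frac{(\rho_\varphi-\rho)^2}{\rho}
\le\frac12\sum_{b_{J_\omega}}|\mu_0-\mu_1|\le4^{-k}.
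$$

Apply Cauchy–Schwarz to each $F^\omega$ and sum over the orthogonal transcripts. This gives

$$
\beta\,\|\mathbb E_{\rho_\varphi}F-\mathbb E_\rho F\|\le2^{-k}\|\eta\|.
$$

Each step therefore adds error at most $2^{1-k}\|\eta\|$. The evolution from $c_\varphi$ is within $2K2^{-k}$, in operator norm, of a map of degree one.

For a general input, let $S_t$ be step $t$, and let $S_t^0$ be that step with coupling calls replaced by the identity. Then $S_t-S_t^0=-2|c_\varphi\rangle\langle c_\varphi|\otimes T_t$, where $T_t$ is an ancilla contraction independent of $\varphi$. Also,

$$
S_K\cdots S_1=S_K^0\cdots S_1^0+\sum_tS_K\cdots S_{t+1}(S_t-S_t^0)S_{t-1}^0\cdots S_1^0.
$$

Each summand contains one factor $\langle c_\varphi|$ followed by an evolution from $c_\varphi$. The window is thus within $4K^22^{-k}$ of an operator of degree two.

Multiplying the $\lceil Q/K\rceil$ windows approximates the final vector to error at most $8QN^22^{-k}$. Taking the squared norm of its accepted part proves Property 2. ∎

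### B.4 Bounding the margin

We now prove Theorem 4. Take $k=\lceil C_1\log(1/(wm))\rceil$ with $C_1$ large. We may assume $Q\le w^{-2}$.

First suppose $N\le E/(10^4k^{14}w^2)$, allowing $E\le1/8$. Put

$$
\theta=12k^5w\sqrt{N/E},\qquad \varphi_s=\varphi_0+s^2\theta\quad(0\le s\le k).
$$

Then $k^2\theta\le1/8$, and $\lambda(\varphi_s)\ge E+12kw$ for $s\ge1$.

Let $\psi_0$ be a ground state at $\varphi_0$. The hard instance is

$$
H_i=\bigoplus_{s=0}^kH_i(\varphi_s),\qquad
\psi=\Big(\frac{|0\rangle}{\sqrt2}+\frac1{\sqrt{2k}}\sum_{s=1}^k|s\rangle\Big)\otimes\psi_0.
$$

Its anchor weight is $1/2$. Every operation of a trajectory preserves the label $s$, so

$$
\mathcal M(E+4w)\le2w\Big[Z(\varphi_0)-2\sum_{s=1}^kZ(\varphi_s)\Big]. \tag{10}
$$

Suppose $Q\le K/(8k^2\theta)$. The polynomial in Proposition 8 is bounded by two and has degree $r$ with $rk^2\theta\le1$. By Bernstein's derivative inequality, its $k$th derivative is at most $2r^k$ in modulus. Its Taylor polynomial of degree $k-1$ at $\varphi_0$ therefore has error at most $2/k!$ at every $\varphi_s$.

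Equation (6) now gives

$$
\Big|\sum_j(-1)^j\nu_jZ(\varphi_{|j|})\Big|\le\frac2{k!}+2^{-k/2}\le2^{1-k/2}.
$$

Since $Z\ge0$ and $\nu_j\le\nu_0$, the bracket in Eq. (10) is at most $2^{1-k/2}/\nu_0$. The margin is then below $m$. Using $K\ge N/(2k^7)$, we conclude that margin $m$ requires

$$
Q>\frac{\sqrt{NE}}{192\,k^{14}w}. \tag{11}
$$

For general $N$, put $N_0=\lfloor E/(k^{15}w^2)\rfloor$. If $N\le N_0$, Eq. (11) applies directly.

If $2\le N_0<N$, let $f=N_0\lfloor N/N_0\rfloor/N\in[1/2,1]$. Build the instance with parameters $(N_0,E/f,w/f)$ and the same $k$. Repeat each example $\lfloor N/N_0\rfloor$ times and pad with zeros. This multiplies losses and margins by $f$, and Eq. (11) gives $Q\ge E/(k^{22}w^2)$.

If $N_0<2$, the claimed bound is below one. At least one call is needed for the instance $H_i=|1\rangle\langle1|$, $\psi=|+\rangle$. This proves Theorem 4. ∎

## Appendix C: A Matching Coherent Protocol

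For Hermitian $X$, write $\mathcal C(X)=(I-iX)(I+iX)^{-1}$. Fix a horizon $L\le N$, and put $\ell=\lfloor\log_2L\rfloor+1$. Examples are read in a uniformly random order $\pi$, repeated cyclically. Direct sums below are implemented by an ancilla index, so all summands share one model register.

### C.1 An exact step with a catalyst

**Lemma 9.** Let $X_1,\dots,X_N$ be Hermitian with mean $\bar X$, and let $\eta>0$. There are unitaries $S_j$ for $j\le L$, and for all $j\ge1$ if $L=N$, each consisting of index operations and one controlled $\mathcal C(X_{\pi(j)}/(1+\eta))$. For every $\xi$, there are vectors $v_j$ such that

$$
S_j(\xi\oplus v_{j-1})=\mathcal C(\bar X)\xi\oplus v_j.
$$

With $\phi=(I+i\bar X)^{-1}\xi$,

$$
\mathbb E_\pi\|v_0\|^2\le5\eta\|\phi\|^2+\frac{5L\ell^2}{\eta N}\sum_i\|(X_i-\bar X)\phi\|^2. \tag{12}
$$

*Proof.* Put $e_j=(X_{\pi(j)}-\bar X)\phi$. Let $J$ range over the dyadic intervals contained in $[1,L]$, and define

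$$
x=\sqrt\eta\,|*\rangle\phi+\sqrt{\ell/\eta}\,\sum_J|J\rangle\sum_{j\in J}e_j.
$$

Let $b_j$ be $\ell^{-1/2}$ times the sum of $\langle J|$ over the dyadic decomposition of $[1,j]$, with $b_0=0$. Then $\|b_j\|\le1$ and $b_jx=\eta^{-1/2}\sum_{t\le j}e_t$. If $L=N$, the full sum vanishes, so we may set $b_N=0$ and continue periodically.

Write $o=\langle*|$, and define

$$
p_j^\pm=o\pm i(b_j-b_{j-1}),\qquad
\Gamma_j=5I+2i(b_j^\dagger o-o^\dagger b_j).
$$

The rows $b_j$ have nonnegative entries and are orthogonal to $o$. Hence $\|p_j^\pm\|^2\le3$ and $\Gamma_j\ge3I$. Expansion gives

$$
\Gamma_{j-1}-(p_j^+)^\dagger p_j^+=\Gamma_j-(p_j^-)^\dagger p_j^-=:F_j\ge0.
$$

The two maps

$$
0\oplus\Gamma_{j-1}^{1/2}y\mapsto p_j^+y\oplus F_j^{1/2}y,
\qquad
p_j^-y\oplus F_j^{1/2}y\mapsto0\oplus\Gamma_j^{1/2}y
$$

therefore preserve norms and extend to unitaries on the index alone. Set $v_j=0\oplus\Gamma_j^{1/2}x$.

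Between these two unitaries, we must change the sign from plus to minus in

$$
(\phi\pm i\bar X\phi,\ p_j^\pm x)=(\phi\pm i\bar X\phi,\ \sqrt\eta\,\phi\pm ie_j/\sqrt\eta).
$$

The involution $O=(1+\eta)^{-1/2}\begin{pmatrix}1&\sqrt\eta\\ \sqrt\eta&-1\end{pmatrix}$ sends this pair to

$$
(1+\eta)^{-1/2}\big((1+\eta\pm iX_{\pi(j)})\phi,\ \pm i(\sqrt\eta\,\bar X\phi-e_j/\sqrt\eta)\big).
$$

Thus $O\operatorname{diag}\big(\mathcal C(X_{\pi(j)}/(1+\eta)),-I\big)O$ makes the required change.

Finally, $\|v_0\|^2=5\|x\|^2$. Sampling without replacement gives $\mathbb E\langle e_s,e_t\rangle\le0$ for $s\ne t$. Each position lies in at most $\ell$ intervals, which proves Eq. (12). ∎

### C.2 Compilation without the catalyst

Consider a circuit $U_q\mathcal C_q\cdots U_1\mathcal C_1$, where the $U_s$ make no calls and

$$
\mathcal C_s=\mathcal C\big(P_s\otimes(\bar H-E_s)/\Delta_s\big).
$$

Here $P_s$ is an ancilla projector, $E\le E_s\le2E$, and $|\Delta_s|\ge w/2$. Let $\xi_s$ be the vector entering $\mathcal C_s$, and put $g=5\ell\sqrt{LE}/w$.

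Apply Lemma 9 with $\eta=\ell\sqrt{LE}/|\Delta_s|$. We have

$$
\frac1N\sum_i(H_i-\bar H)^2\le\bar H,\qquad
\frac{x}{1+(x-E_s)^2/\Delta_s^2}\le E_s+\min\{(x-E_s)_+,|\Delta_s|\}.
$$

Since $w\le E$, the right side of Eq. (12) is at most

$$
W_s=\frac g{|\Delta_s|}\big\langle\xi_s\big|\,3w+\min\{(\bar H-E_s)_+,|\Delta_s|\}\,\big|\xi_s\big\rangle\le7g\|\xi_1\|^2. \tag{13}
$$

**Lemma 10.** Let $T_1,T_2$ be positive integers, with $T_1T_2\le L$ or $L=N$. A random circuit with $2T_1T_2$ calls and $T_2$ controlled uses of $\bigoplus_sU_s$ approximates the output vector with mean squared error at most

$$
\frac4{T_2}\Big[(q-1)\|\xi_1\|^2+\frac1{T_1}\sum_sW_s\Big]. \tag{14}
$$

*Proof.* We use the slicing argument of [17]. Suppose $T$ successive unitaries map $\xi\oplus v_{j-1}$ to $\xi'\oplus v_j$. Spread $\xi$ uniformly over $T$ slots, apply unitary $j$ to slot $j$ and the shared catalyst space, and recombine the slots. This maps $\xi\oplus v_0/\sqrt T$ to $\xi'\oplus v_T/\sqrt T$.

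Take the direct sum of Lemma 9 over $s$. Its data-dependent operation is a phase determined by the ancillas and the eigenvalue of $H_{\pi(j)}$, so it costs two calls.

Form a round by slicing $T_1$ consecutive steps, applying $\bigoplus_sU_s$, and shifting $s$ cyclically. Each round sends $\xi_1$ to the ideal output, with $\xi_2,\dots,\xi_q$ included in its catalyst. The initial catalyst $v$ has mean squared norm at most the bracket in Eq. (14).

Now slice $T_2$ rounds. By unitarity, the initial and final catalysts have equal norms. Starting with the zero vector in place of $v/\sqrt{T_2}$ therefore causes output error at most $2\|v\|/\sqrt{T_2}$. ∎

### C.3 Spectral tests and amplification

Set

$$
J=\lceil\log_2(2/w)\rceil,\quad \gamma=\frac1{28J},\quad
\epsilon=\frac{\gamma^2aw}2,\quad E'=E+\frac w2.
$$

A Hadamard test of $i\,\mathcal C(u)$ has an outcome of probability $\frac12+u/(1+u^2)$. This is at most $0.5$ for $u\le0$, and at least $0.9$ for $1\le u\le2$.

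For $\Delta\ge w/2$, define a test $\mathcal T(e,\Delta)$ as follows. For each $0\le j\le J$, coherently repeat the Hadamard test $O(\log(J/\epsilon))$ times with $u=(\bar H-e)/(2^j\Delta)$. Reject if any observed frequency exceeds $0.7$.

By Hoeffding's inequality, $\mathcal T$ accepts eigenvalues at most $e$ with probability at least $1-\epsilon$. It accepts eigenvalues at least $e+\Delta$ with probability at most $\epsilon$. All its gates commute with $\bar H$, and it contains at most $q_0=\widetilde O(1)$ Cayley gates.

On $\psi$, the test $\mathcal T(E,w/2)$ accepts with probability at least $a/2$. Its accepted state has weight at most $2\epsilon/a\le\gamma^2$ above $E'$. Fixed-point amplification preserves that state and raises acceptance to at least $1-\gamma^2$, with $O(a^{-1/2}\log(1/\gamma))$ uses of the test, the preparation, and their inverses [22].

The amplified circuit has $q=\widetilde O(a^{-1/2})$ Cayley gates. Compile it with $T_1=\lceil7g\rceil$ and $T_2=\lceil8q/\gamma^2\rceil$. Each round needs $O(1)$ preparations, because all selective phases about the input share the same preparation unitary.

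Write $\|\cdot\|_{\rm rms}$ for the root-mean-square norm over the random orders. The output $\zeta_0$ satisfies

$$
\|P_{\bar H>E'}\zeta_0\|_{\rm rms}\le3\gamma.
$$

### C.4 Removing the high-loss tail

For $r=0,\dots,J-1$, apply $\mathcal T(E',\Delta_r)$ with $\Delta_r=2^rw/2$. Compile each Cayley gate separately, with fresh ancillas, an independent order, $T_2=1$, and $T_1=\lceil4gq_0^2/\gamma^2\rceil$. Let $\zeta_{r+1}$ be the unnormalized accepted vector, and put

$$
Y_r=\big\|\min\{(\bar H-E')_+,\Delta_r\}^{1/2}\zeta_r\big\|_{\rm rms},
\qquad A_r=\|P_{\bar H\le E'}\zeta_r\|_{\rm rms}.
$$

Initially $Y_0\le3\gamma\sqrt w$ and $A_0\ge1-3\gamma$.

Within an ideal test, every intermediate vector has the spectral distribution of $\zeta_r$. Also, Eq. (13) is nonincreasing in $|\Delta_s|$. Lemma 10 and telescoping therefore bound the test's root-mean-square error by

$$
\varepsilon_r=\gamma\sqrt{(3w+Y_r^2)/\Delta_r}.
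$$

As long as $Y_r^2\le w$,

$$
Y_{r+1}\le\sqrt{Y_r^2+\epsilon}+\sqrt{2\Delta_r}\,\varepsilon_r\le Y_r+4\gamma\sqrt w,
\qquad A_{r+1}\ge A_r-\epsilon-\varepsilon_r\ge A_r-4\gamma.
$$

Induction gives $Y_J^2\le w/16$ and $A_J\ge3/4$. Since $\Delta_J\ge1$, an attempt accepts with probability at least $9/16$ and has conditional mean loss at most $E'+w/9$.

Schedule $\lceil\log_2(4/w)\rceil$ independent attempts. After the first acceptance, keep the model and switch off the remaining calls. If all attempts fail, return the register anyway. The unconditional loss is at most

$$
E+\frac w2+\frac w9+\frac w4<E+w.
$$

The protocol uses $\widetilde O(\ell\sqrt{LE/a}/w)$ calls and $\widetilde O(a^{-1/2})$ preparations. Choose $L_0=\widetilde O(E/(aw^2))$ large enough that this call count is at most $L_0$ when $L=L_0$. Then $L=\min\{N,L_0\}$ meets the condition of Lemma 10 and gives the claimed cost. All index and test registers have polylogarithmically many qubits. This proves Theorem 7. ∎
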